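# How Much Do Linear Threshold Policies Lose? Sharp Bounds for Multiple Stopping Time POMDPs with Observable Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A broadcaster who may show $L$ advertisements, and who sees viewer engagement only through noise, faces a multiple stopping partially observed Markov decision process (POMDP). Its optimal switching surfaces are curved, and it has been proposed to replace each by a hyperplane. This paper determines the worst-case cost of doing so. We assume discounted rewards in $[0,1]$, an $S$-state hidden chain unaffected by the actions, and a $\gamma$-observable observation matrix. Poisson counts with distinct means are $\gamma$-observable for some $\gamma>0$. The transition matrix is arbitrary, and total positivity is not needed.

(i) For $L\ge2$, a nested linear threshold policy loses only $O(\gamma^{-2}\log L)$ in total against the optimal policy, for every $S$ and every discount factor.

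(ii) A single linear threshold policy, not necessarily nested, loses $O(\gamma^{-2}\log 2S)$ for every $L$.

(iii) Both orders are sharp. For $\gamma\le1/4$ and large $L\ge\gamma^{-3}$, there is a model with $O(L)$ states in which every linear threshold policy loses $\Omega(\gamma^{-2}\log L)$.

We also give a randomized algorithm, polynomial in $S$, $L$, $1/\gamma$ and the effective horizon, that computes nested hyperplanes with a weaker guarantee that is still independent of $L$.

**Index Terms:** multiple stopping, POMDP, linear threshold policy, structural result, regret, advertisement scheduling

## I. Introduction

Revenue from a live video channel depends on showing advertisements (ads) while the audience is engaged. Krishnamurthy, Aprem and Bhatt [1], [2] model engagement as a hidden Markov chain and the placement of $L$ ads as a multiple stopping problem. Under total positivity (TP2) assumptions, they prove that the optimal policy is described by $L$ nested switching surfaces in the belief simplex. They then approximate each surface by a hyperplane, which they fit by stochastic approximation. The same method is used for other stopping time POMDPs [3].

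These results explain why hyperplanes can have the right shape. They do not bound the revenue that hyperplanes give up. Each of the $L$ surfaces is approximated with some error, so the loss could be a fixed fraction of the revenue.

*Problem Formulation:* We compare linear threshold policies with the optimal policy of the POMDP, and measure the total loss in units of the largest reward of one ad. The contributions are as follows.

1. For $\gamma$-observable sensors, the loss of the best linear threshold policy is $O(\gamma^{-2}\log(2\min\{S,L\}))$, whatever the transition matrix, discount factor and initial belief (Theorem 2).
2. This order is attained when $\gamma\le1/4$ and $L\ge\gamma^{-3}$ is large, in models with $O(L)$ states (Theorem 4).
3. For the same sensors and discount factor $\rho$, simulation and one linear program yield, with high probability, nested hyperplanes with loss $O\big(S^2\gamma^{-2}\log\frac{2S}{1-\rho}\big)$ (Theorem 3).

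*Structural Results:* The upper bound rests on two facts. First, at most $n$ ads can be shown in $n$ steps. If the filter forgets its initial condition in $n$ steps, then all the curvature of a switching surface amounts to miscounting the remaining ads by $n$. The surfaces therefore interlace with hyperplanes, up to the forgetting error (Theorem 1).

Second, a suitably averaged rule that miscounts by $n$ at every decision loses only $O(n)$ *over the whole session* (Proposition 3). We prove this with a convex potential built from the marginal values of neighbouring ads.

*Context:* The median recursion for marginal values goes back to Derman, Lieberman and Ross [4], and to Nakai [5] for hidden chains. We know of no earlier bound on the loss of linear threshold policies in this problem.

Constant regret is known for the multi-secretary problem with finitely many independent or Markov-modulated types [6], [7], [8]. Those results compare with a hindsight benchmark, and their constants depend on the arrival law. Under general dependence, hindsight can exceed the optimal online revenue by an amount of order $L$ [9]. Cetin, Chen and Goldberg [9] handle general dependence by nested simulation at each decision, with loss equal to a prescribed fraction of the horizon. The need for care near gaps in the rewards, which our averaging addresses, also appears in [10].

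Observability was introduced in [11]. Golowich, Moitra and Rohatgi [12] proved that it implies exponential filter stability and quasi-polynomial planning; see also [13], [14]. The policies in those works are tables indexed by recent histories. Here a policy consists of $LS$ numbers, and a decision takes one inner product with the belief.

Section II sets up the model. Section III states the structural results and loss bounds, Section IV gives the algorithm, and Section V gives the worst-case example. Proofs are in the Appendix.

## II. Opportunistic Scheduling: Model and Problem Formulation

### A. Channel Model

Engagement $X_t\in\{1,\dots,S\}$ is a Markov chain with transition matrix $P$ and initial law $\pi_0$. At each time $t\ge1$ the scheduler observes $Y_t$ in a countable alphabet, with $\mathbb P(Y_t=y\mid X_t=i)=B(i,y)$. An ad shown in state $i$ earns $r(i)\in[0,1]$, and continuing earns nothing. As in [1], ads do not affect $X_t$ or $Y_t$.

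The belief $\pi_t$ lies in the simplex $\Pi$ with vertices $e_1,\dots,e_S$. It evolves by $\pi_{t+1}=T(\pi_t,Y_{t+1})$, where
$$T(\pi,y)=\frac{B_yP'\pi}{\sigma(\pi,y)},\qquad \sigma(\pi,y)=\mathbf 1'B_yP'\pi,\qquad B_y=\operatorname{diag}\big(B(\cdot,y)\big).$$
We write $T_n(\pi,Y_{1:n})$ for $n$ successive updates, $z(\pi)=r'\pi$, and $z_t=z(\pi_t)$.

### B. Problem Formulation and Stochastic Dynamic Programming

Let $u_t=1$ if the scheduler stops (shows an ad) at time $t\ge0$, and $u_t=0$ otherwise. The number of ads remaining, called the *level*, satisfies $l_0=L$ and $l_{t+1}=l_t-u_t\ge0$. For $\rho\in(0,1)$, a policy $\mu$ earns
$$J_\mu(\pi_0,L)=\mathbb E\sum_{t\ge0}\rho^tu_tz_t .$$
Let $V_L(\pi_0)$ be the optimal revenue. The *loss* of $\mu$ is $V_L(\pi_0)-J_\mu(\pi_0,L)$.

Define
$$(\mathcal Kf)(\pi)=\rho\sum_y\sigma(\pi,y)f(T(\pi,y)),\qquad W_l=V_l-V_{l-1},\qquad C_l=\mathcal KW_l\quad(l\ge1),$$
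with $V_0=0$ and $C_0=1$. Bellman's equation is
$$V_l=\mathcal KV_l+(z-C_l)^+ .\tag{1}$$
Thus $C_l$ is the opportunity cost of an ad at level $l$, and the optimal stopping set is $\mathcal S^l=\{z\ge C_l\}$. Summing (1) along a trajectory gives, for every policy,
$$V_L(\pi_0)-J_\mu(\pi_0,L)=\mathbb E\sum_{t\ge0}\rho^t\Delta_t,\qquad \Delta_t=\big(z_t-C_{l_t}(\pi_t)\big)^+-u_t\big(z_t-C_{l_t}(\pi_t)\big)\ge0.\tag{2}$$

A *linear threshold policy* is given by vectors $\theta_1,\theta_2,\ldots\in\mathbb R^S$. At level $l\ge1$ it stops if and only if
$$r'\pi\ge\theta_l'\pi .\tag{3}$$
Every closed half-space of $\Pi$ has this form. The policy is *nested* if $\theta_1\ge\theta_2\ge\cdots$ componentwise.

## III. Linear Threshold Policies: Structural Results

### A. Assumptions

The memory of the filter is measured by
$$\delta_n=\sup_{\pi\in\Pi}\ \mathbb E_\pi\big\|T_n(\pi,Y_{1:n})-T_n(e_{X_0},Y_{1:n})\big\|_{\rm TV},$$
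where $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$. This is the expected change in the belief at time $n$ upon being told $X_0$. Each statement below says which of the following assumptions it uses, if any.

- **(O)** $B$ is $\gamma$-observable: $\|B'x\|_1\ge\gamma\|x\|_1$ for all $x\in\mathbb R^S$, where $0<\gamma\le1$.
- **(F)** There is an integer $N\ge1$ such that $\delta_{kN}\le(4S)^{-k}$ for all $k\ge1$.

Assumption (O) holds for some $\gamma>0$ exactly when the rows of $B$ are linearly independent. By the Vandermonde determinant, this includes the Poisson model of [1] with distinct means. The definition in [11], [12] restricts $x$ to have zero sum, which changes $\gamma$ by a factor of at most 3. Assumption (F) holds whenever $\delta_n$ decays exponentially, and it follows from (O) by Proposition 2.

### B. Main Results

Let $a_l\in\mathbb R^S$ collect the opportunity costs at the vertices: $a_l(i)=C_l(e_i)$.

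**Theorem 1 (Interlacing with hyperplanes).** *In every model, for all $l,n\ge1$ and $\pi\in\Pi$,*
$$C_{l+n}(\pi)\le a_l'\pi+\delta_n,\qquad a_{l+n}'\pi\le C_l(\pi)+\delta_n.\tag{4}$$
*Consequently*
$$\{z\ge C_l+2\delta_n\}\ \subseteq\ \{\pi:\ r'\pi\ge a_{l+n}'\pi+\delta_n\}\ \subseteq\ \mathcal S^{l+2n}.$$

Up to the margin $2\delta_n$, a hyperplane therefore passes between the switching surfaces of levels $l$ and $l+2n$. Our policies average two such hyperplanes:
$$\theta_l=\tfrac12(a_{l-n}+a_{l+n})-\epsilon\mathbf 1,\qquad \epsilon\ge\delta_n,\quad l>2n.\tag{5}$$

**Theorem 2 (Loss of linear threshold policies).** *Each of the following bounds holds for all initial beliefs simultaneously.*

**A.** *In every model and for every $n\ge1$, there is a nested linear threshold policy whose loss with $L$ ads is at most $12n+2+14L\delta_n$.*

**B.** *Under (O), for every $L\ge2$ there is a nested linear threshold policy whose loss is at most $144\gamma^{-2}\ln L+54$.*

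**C.** *Under (F), there is one linear threshold policy whose loss is at most $1300N$ for every $L$. Under (O), one may take $N=\lceil6\gamma^{-2}\ln(4S)\rceil$.*

The revenue $V_L$ can be of order $L$ when $1/(1-\rho)\ge L$. For a fixed sensor satisfying (O), Theorem 2C says that hyperplanes collect all but a bounded amount of it. The bound is uniform over transition matrices, including reducible and arbitrarily slow ones. The constants have not been optimized.

The proofs use three propositions.

**Proposition 1.** *For $l\ge1$,*
$$W_l=\operatorname{median}(C_l,\,z,\,C_{l-1}),\qquad 1\ge W_1\ge C_1\ge W_2\ge C_2\ge\cdots\ge0,\tag{6}$$
*and $|C_l(\pi)-C_l(\nu)|\le\|\pi-\nu\|_{\rm TV}$ for all $\pi,\nu\in\Pi$.*

**Proposition 2.** *Under (O), for all $n\ge1$,*
$$\delta_n\le\tfrac12\sqrt S\,e^{-\gamma^2n/4},\qquad \delta_{2n}\le2\sqrt n\,e^{-\gamma^2n/4}.$$

Proposition 2 is an auxiliary variant of the stability estimates in [12]. We include a proof because we need these constants. The next proposition is the main step.

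**Proposition 3 (Tolerance to miscounting).** *Let $m\ge1$, $\bar b>b\ge2m+1$ and $\eta\ge0$. Suppose that at each level $l\in(b,\bar b]$ a policy stops if and only if $z\ge\vartheta_l$, where the functions $\vartheta_l$ satisfy*
$$\tfrac12(C_l+C_{l+m})-\eta\ \le\ \vartheta_l\ \le\ \tfrac12(C_{l-m}+C_l)\quad\text{on }\Pi.\tag{7}$$
*Then*
$$\mathbb E\sum_t\rho^t\Delta_t\,\mathbf 1\{b<l_t\le\bar b\}\le(4m+1)\,\omega+7\eta(\bar b-b),$$
*where $\omega=\sup_\Pi(W_{b-2m}-W_{b+2m})\le1$.*

The first term does not grow with the number of levels. The proof uses only Bellman's equation and (6).

## IV. Simulation-Based Algorithm for Computing Linear Threshold Policies

The hyperplanes (5) require the values of the POMDP at the vertices. Algorithm 1 avoids solving the POMDP, at the price of a weaker bound. It solves a *fully observed* problem in which the reward in state $i$ is drawn from the law of the *filtered* reward $n$ steps after state $i$.

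**Algorithm 1.** Inputs: the model, a failure probability $\beta\in(0,1)$, and $n\ge1$ with $\delta_n\le1-\rho$.

1. Set $M=\lceil\ln(2S/\beta)/(2(1-\rho)^2)\rceil$. For each state $i$, simulate $M$ independent runs of length $n$ from $X_0=i$. Record $\xi_{ij}=r'T_n(e_i,Y_{1:n})$ for $j=1,\dots,M$.
2. With $v_0=0$, solve for $v_1,\dots,v_L\in\mathbb R^S$:
$$v_l(i)=\frac1M\sum_{j=1}^M\max\big\{\xi_{ij}+\rho(Pv_{l-1})(i),\ \rho(Pv_l)(i)\big\}.\tag{8}$$
3. Output $\theta_l=\rho P(v_l-v_{l-1})$ for $l=1,\dots,L$.

Equation (8) is Bellman's equation for a finite discounted Markov decision process. It is solved by one linear program with $LS(M+1)$ variables.

**Theorem 3.** *Algorithm 1 outputs a nested linear threshold policy. With probability at least $1-\beta$, its loss is at most $30nS^2$ from every initial belief. Under (O), one may take $n=\lceil4\gamma^{-2}\ln(\sqrt S/(1-\rho))\rceil$. The amount of simulation and the size of the linear program are then polynomial in $S$, $L$, $1/\gamma$, $1/(1-\rho)$ and $\ln(1/\beta)$.*

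## V. Worst-Case Example

**Theorem 4.** *There are absolute constants $c>0$ and $L_0$ with the following property. For every $0<\gamma\le1/4$ and $L\ge\max\{L_0,\gamma^{-3}\}$, there is a model satisfying (O), with at most $10L$ states and a known initial state, in which every linear threshold policy loses at least $c\gamma^{-2}\ln L$.*

The theorem covers nested and non-nested policies, so it matches Theorem 2B. Since $S\le10L$, it also shows that the order $\gamma^{-2}\log S$ in Theorem 2C cannot be improved in general.

The model is as follows. For a small absolute constant $c_1>0$, put
$$n=\lfloor c_1\gamma^{-2}\ln L\rfloor,\qquad M=2\lfloor L/(4n)\rfloor,\qquad \varepsilon=1/M,\qquad q_k=L-2nk .$$
The session consists of $\kappa$ rounds, where $\kappa$ is uniform on $\{1,\dots,M\}$. That is, round $k$ is the last with conditional probability $1/(M-k+1)$. Each round has four phases.

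1. There are $n$ slots with reward $1/2$.
2. There is one slot with reward $1/2$, in which a fresh label $\Lambda$ is drawn uniformly from $\{1,2,3\}$. The scheduler sees a *signal set*. This is $\{\Lambda\}$ with probability $1/2$, and each of the two pairs containing $\Lambda$ with probability $1/4$.
3. There is a waiting phase with reward $1/2$. Its length $G\ge1$ is geometric with mean $1000n$. It uses one hidden state per label.
4. There are three blocks of $n$ slots. In block $j$ the reward is $1$ if $\Lambda=j$, and $1/2-\varepsilon$ otherwise.

In phases 3 and 4, each observation includes a symbol that equals $\Lambda$ with probability $2\gamma$ and is otherwise uniform on $\{1,2,3\}$. Every part of the state except the label is observed. After round $\kappa$ come $q_\kappa$ slots with reward $1$, and then an absorbing state with reward $0$.

The ending makes it costly to finish round $k$ with other than $q_k$ ads. A scheduler who knows the label should spend $n$ ads in phase 3 and $n$ in phase 4. One who knows only a pair should save all $2n$ for phase 4. No half-space stops at two vertices and continues between them.

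## VI. Conclusion

For $\gamma$-observable sensors, the worst-case loss of linear threshold policies has order $\gamma^{-2}\log L$ in the range of Theorem 4. For a fixed observable sensor it is bounded in $L$. The short memory of the filter is enough to justify hyperplanes, without total positivity.

We have not shown that the bounds of Theorem 2 can be attained in polynomial time, or that the policy of Theorem 2C can be made nested. The example of Theorem 4 uses a growing number of states and a non-Poisson sensor. Ads that change engagement are not covered.

## Appendix A. Preliminaries

### A. Proof of Proposition 1

Run value iteration from zero. Suppose that the marginal values of one iterate lie in $[0,1]$ and are nonincreasing in $l$. Then the same holds for the corresponding $C_l$. By (1), the next marginal values are
$$C_l+(z-C_l)^+-(z-C_{l-1})^+=\operatorname{median}(C_l,z,C_{l-1}).$$
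These again lie in $[0,1]$ and are nonincreasing in $l$. Passing to the limit gives (6).

Extend functions on $\Pi$ to $\mathbb R_+^S$ by positive homogeneity, so that $\mathcal Kf(x)=\rho\sum_yf(B_yP'x)$. Consider the functions that satisfy $0\le f(x+w)-f(x)\le\mathbf 1'w$ for all $x,w\ge0$. This class contains $0$, $1$ and $z$. It is closed under maxima, minima, $\mathcal K$ and pointwise limits, so it contains every $C_l$. Hence
$$C_l(\pi)-C_l(\nu)\le C_l(\pi)-C_l(\pi\wedge\nu)\le\|\pi-\nu\|_{\rm TV}.\qquad\blacksquare$$

### B. Proof of Proposition 2

Tracking a conditional variance is an idea from [15]. The guessing step is a randomized form of a theorem of Dor [16]. Its use to find a hidden time at which the state is revealed is as in [14].

**One observation.** Let $\nu\in\Pi$, let $\nu_y$ be its Bayes update by the observation $y$, and put $p=B'\nu$. We claim that for every $f\in\mathbb R^S$,
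$$\sum_yp_y\operatorname{sd}_{\nu_y}(f)\le e^{-\gamma^2/4}\operatorname{sd}_\nu(f),\tag{9}$$
where sd denotes standard deviation. The case $\operatorname{sd}_\nu(f)=0$ is trivial, so normalize to $\mathbb E_\nu f=0$ and $\mathbb E_\nu f^2=1$. Put $q=B'(f^2\nu)$ and $s=B'(f\nu)$, with componentwise products.

The left side of (9) is $A=\sum_y\sqrt{p_yq_y-s_y^2}$. The vector $\big(\sqrt{p_yq_y-s_y^2},\,|s_y|,\,|p_y-q_y|/2\big)$ has Euclidean length $(p_y+q_y)/2$. Summing these vectors over $y$ and applying (O) gives
$$A^2\le1-\|s\|_1^2-\tfrac14\|p-q\|_1^2\le1-\gamma^2\Big[(\mathbb E_\nu|f|)^2+\big(\tfrac12\mathbb E_\nu|1-f^2|\big)^2\Big].$$
Now $\frac12\mathbb E_\nu|1-f^2|=\mathbb E_\nu(1-f^2)^+\ge1-\mathbb E_\nu|f|\ge0$. The bracket is therefore at least $1/2$, which proves (9).

**Forgetting a variable with few values.** Let $\mathcal G_t$ be generated by the observations up to time $t$. Let $E$ be an event determined by the states and observations up to time $t_0$. For $t\ge t_0$, put
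$$f_t(i)=\mathbb P(E\mid X_t=i,\mathcal G_t),\qquad d_t=\operatorname{sd}_{\pi_t}(f_t).$$
By the Markov property, $f_{t+1}(i)=\mathbb E[f_t(X_t)\mid X_{t+1}=i,\mathcal G_t]$. This does not involve $Y_{t+1}$, and its standard deviation under $P'\pi_t$ is at most $d_t$. So (9) gives $\mathbb Ed_{t+1}\le e^{-\gamma^2/4}\mathbb Ed_t$. Also $\mathbb Ed_{t_0}\le\sqrt{\mathbb P(E)}$.

Let $\xi$ be determined by time $t_0$ and take at most $Q$ values. Apply the above to each event $\{\xi=k\}$. By Bayes' rule and Cauchy–Schwarz,
$$\mathbb E\big\|\mathbb P(X_{t_0+n}\in\cdot\mid\xi,\mathcal G_{t_0+n})-\pi_{t_0+n}\big\|_{\rm TV}\le\tfrac12\sum_k\sqrt{\mathbb P(\xi=k)}\,e^{-\gamma^2n/4}\le\tfrac12\sqrt Q\,e^{-\gamma^2n/4}.\tag{10}$$
Taking $t_0=0$ and $\xi=X_0$ proves the first bound.

**Removing $S$.** Let $w\in\Pi$, and let $\chi_i$ be independent random signs. Then
$$\gamma\le\mathbb E\sum_y\Big|\sum_i\chi_iw_iB(i,y)\Big|\le\sum_y\Big(\sum_iw_i^2B(i,y)^2\Big)^{1/2}\le\Big(\sum_y\max_iw_iB(i,y)\Big)^{1/2}.$$
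So under every prior, some guess based on one observation identifies the state with probability at least $\gamma^2$. The vectors of statewise success probabilities of randomized guesses form a compact convex set. By the minimax theorem, one randomized guess succeeds with probability at least $\gamma^2$ in every state.

Apply this guess independently to each $Y_t$, and add the result $\hat X_t$ to the observations. This changes neither the filters nor the proof of (10). Let $\xi$ be the first $t\in\{1,\dots,n\}$ with $\hat X_t=X_t$, and let $\xi=n+1$ if there is none. Then $\mathbb P(\xi=n+1)\le e^{-\gamma^2n}$.

On $\{\xi\le n\}$, the state $X_\xi$ is determined by $(\xi,\mathcal G_{2n})$. There $X_0$ and $X_{2n}$ are conditionally independent given $(\xi,\mathcal G_{2n})$. By convexity of the norm, the triangle inequality and (10),
$$\begin{aligned}\mathbb E\|T_{2n}(e_{X_0},Y_{1:2n})-\pi_{2n}\|_{\rm TV}&\le\mathbb E\|\mathbb P(X_{2n}\in\cdot\mid X_0,\xi,\mathcal G_{2n})-\pi_{2n}\|_{\rm TV}\\&\le e^{-\gamma^2n}+\tfrac12\sqrt{n+1}\,e^{-\gamma^2n/4}\le2\sqrt n\,e^{-\gamma^2n/4}.\qquad\blacksquare\end{aligned}$$

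## Appendix B. Proofs of Theorem 1, Proposition 3 and Theorem 2

### A. Proof of Theorem 1

By (6), $W_{l+1}\le C_l\le W_l$. Applying $\mathcal K$ gives $C_{l+1}\le\mathcal KC_l\le C_l$, and so by induction
$$C_{l+n}\le\mathcal K^nC_l\le C_l.\tag{11}$$
For a function $f$ on $\Pi$, let $\mathcal If(\pi)=\sum_i\pi(i)f(e_i)$. Then
$$\mathcal K^nC_l(\pi)=\rho^n\mathbb E_\pi C_l\big(T_n(\pi,Y_{1:n})\big),\qquad \mathcal I\mathcal K^nC_l(\pi)=\rho^n\mathbb E_\pi C_l\big(T_n(e_{X_0},Y_{1:n})\big).$$
By Proposition 1, these differ by at most $\delta_n$. Since $\mathcal I$ preserves order, (11) gives
$$C_{l+n}\le\mathcal I\mathcal K^nC_l+\delta_n\le\mathcal IC_l+\delta_n,\qquad \mathcal IC_{l+n}\le\mathcal I\mathcal K^nC_l\le C_l+\delta_n .$$
This is (4). The inclusions follow from the second inequality at level $l$ and the first at level $l+n$. $\blacksquare$

### B. Proof of Proposition 3

**The potential.** For a finite list $D$ of reals, let
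$$\phi(D)=\sum_{x\in D}\ \max_{\tilde x\in D}|x-\tilde x| .$$
This is a symmetric seminorm of the entries. For $l\ge b$, define
$$F_l=\frac1m\sum_{k=m+1}^{2m}\phi(W_{l-k},\dots,W_{l+k}).$$
Then $F_l\ge0$ and $F_b\le(4m+1)\omega$.

Fix a belief and a level $l\in(b,\bar b]$. Let $u$ be the action of the policy, and let $\Delta$ be the corresponding term in (2). We will prove that
$$\Delta\le\mathcal KF_{l-u}-F_l+7\eta u.\tag{12}$$
Put $g=\big(\min\{z-C_{l+m},\ C_{l-m}-z\}\big)^+$.

**The one-step loss.** If $u=0$, then (7) gives $z-C_l\le C_{l-m}-z$. Also $z-C_l\le z-C_{l+m}$. Hence $\Delta=(z-C_l)^+\le g$.

If $u=1$, then (7) gives $C_l-z\le z-C_{l+m}+2\eta$. Also $C_l-z\le C_{l-m}-z$. Hence $\Delta=(C_l-z)^+\le g+2\eta$. In both cases,
$$\Delta\le g+2\eta u.\tag{13}$$

**The gain in potential.** Fix $k\in\{m+1,\dots,2m\}$. Let $D=(C_{l-k},\dots,C_{l+k-1})$, and denote its extreme entries by
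$$\overline x=C_{l-k}\ge C_{l-m},\qquad \underline x=C_{l+k-1}\le C_{l+m}.$$
Let $\psi(x)$ be the value of $\phi$ on the list $D$ with $x$ appended. For $x\in[\underline x,\overline x]$,
$$\psi(x)=\psi_0-\min\{x-\underline x,\ \overline x-x\},\qquad \psi_0=\phi(D)+\overline x-\underline x.$$
Outside this interval, $\psi$ is nondecreasing in the distance from the interval. The function $\psi$ is $(2k+1)$-Lipschitz.

By (6), the list $(W_j)$ is the list $(C_j)$ with $z$ inserted in its sorted position. Therefore
$$\phi(W_{l-k},\dots,W_{l+k})=\psi(\zeta),\qquad \zeta=\operatorname{median}(C_{l+k},\,z,\,C_{l-k-1}).$$
Since $\phi$ is a seminorm and $C_j=\mathcal KW_j$, Jensen's inequality gives
$$\mathcal K\,\phi(W_{l-u-k},\dots,W_{l-u+k})\ge\phi(C_{l-u-k},\dots,C_{l-u+k})=\psi(x_u),$$
where $x_0=C_{l+k}$ and $x_1=C_{l-k-1}$. Note that $\psi(x_u)\ge\psi_0$.

We bound $\psi(x_u)-\psi(\zeta)$ from below in four cases. In the last three, $g=0$.

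- If $z\in[\underline x,\overline x]$, then $\zeta=z$. The difference is at least $\min\{z-\underline x,\overline x-z\}\ge g$.
- If $z>\overline x$, then $u=1$ by (7), and $\overline x\le\zeta\le x_1$. The difference is nonnegative.
- If $z<\underline x$ and $u=0$, then $x_0\le\zeta\le\underline x$. The difference is nonnegative.
- If $z<\underline x$ and $u=1$, then the difference is at least $-(2k+1)(\underline x-\zeta)$. Here $\underline x-\zeta=(C_{l+k-1}-z)^+-(C_{l+k}-z)^+$.

In every case,
$$\psi(x_u)-\psi(\zeta)\ge g-u(4m+1)\big[(C_{l+k-1}-z)^+-(C_{l+k}-z)^+\big].$$
Average over $k$. The brackets telescope, and their sum is at most $(C_{l+m}-z)^+$. When $u=1$, this is at most $\eta$ by (7). Thus
$$\mathcal KF_{l-u}-F_l\ge g-5\eta u,$$
which together with (13) proves (12).

**Summation.** Multiply (12) by $\rho^t$, sum over the times at which $l_t\in(b,\bar b]$, and take expectations. The potential terms telescope. They contribute at most $\mathbb E[\rho^\tau F_b(\pi_\tau)]\le(4m+1)\omega$, where $\tau$ is the first time at level $b$ and $\rho^\infty=0$. There are at most $\bar b-b$ stops at these levels. $\blacksquare$

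### C. Proof of Theorem 2

For the vectors (5), Theorem 1 gives
$$C_l-\epsilon\le a_{l-n}'\pi\le C_{l-2n}+\epsilon,\qquad C_{l+2n}-\epsilon\le a_{l+n}'\pi\le C_l+\epsilon .$$
So $\vartheta_l(\pi)=\theta_l'\pi$ satisfies (7) with $m=2n$ and $\eta=2\epsilon$. Also, under any policy, the levels $l\le b$ contribute at most $\sup V_b\le b$ to (2).

**Part A.** Put $b=4n+1$. Use (5) with $\epsilon=\delta_n$ for $l>b$, and set $\theta_l=\theta_{b+1}$ for $l\le b$. The policy is nested because $a_l$ is nonincreasing in $l$. By Proposition 3, its loss is at most $(4n+1)+(8n+1)+14L\delta_n$.

**Part B.** Let $j=\lceil6\gamma^{-2}\ln L\rceil$. If $j>L$, every policy loses at most $L<j$. Otherwise Proposition 2 gives $L\delta_{2j}\le2\sqrt{j/L}\le2$. Part A with $n=2j$ then bounds the loss by $24j+30\le144\gamma^{-2}\ln L+54$.

**Part C.** We widen the averaging window as the level grows. We change its width only at levels where the potential is small.

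Put $b_1=s_2=4N+1$, and $s_{k+1}=s_k+11kNS2^k$ for $k\ge2$. The sequence $\mathbf 1'a_l$ is nonincreasing and lies in $[0,S]$. For $k\ge2$, divide $[s_k,s_{k+1}]$ into $S2^k$ intervals of length $11kN$. One of them, say $[p,p+11kN]$, satisfies
$$\mathbf 1'(a_p-a_{p+11kN})\le2^{-k}.$$
Set $b_k=p+5kN+1$. Then $s_k<b_k<s_{k+1}$. For all $k\ge1$ we have $b_k\ge4kN+1$ and
$$b_{k+1}-b_k\le s_{k+2}-s_2=44NSk2^k .$$

On the levels $(b_k,b_{k+1}]$, use (5) with $n=kN$ and $\epsilon=(4S)^{-k}$. On the levels $l\le b_1$, use any vectors.

For $k\ge2$, the quantity $\omega$ of Proposition 3, with $b=b_k$ and $m=2kN$, satisfies
$$\omega\le\sup_\Pi\big(C_{p+kN}-C_{p+9kN+1}\big)\le\sup_{\pi\in\Pi}(a_p-a_{p+11kN})'\pi+2(4S)^{-k}\le2^{1-k},$$
by (6) and (4). The bound $\omega\le2^{1-k}$ also holds for $k=1$. The total loss is therefore at most
$$b_1+\sum_{k\ge1}\Big[(8kN+1)2^{1-k}+14(4S)^{-k}\cdot44NSk2^k\Big]\le5N+36N+1232N<1300N .$$
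Finally, under (O), the first bound of Proposition 2 gives (F) with $N=\lceil6\gamma^{-2}\ln(4S)\rceil$. $\blacksquare$

## Appendix C. Proof of Theorem 3

Put $\theta_0=\mathbf 1$ and $h_i(x)=M^{-1}\sum_j(\xi_{ij}-x)^+$. Equation (8) reads
$$v_l(i)=\rho(Pv_l)(i)+h_i(\theta_l(i)).$$
The value iteration argument of Proposition 1, averaged over $j$, gives $\theta_{l-1}\ge v_l-v_{l-1}\ge\theta_l\ge0$. So the policy is nested, and $\rho P\theta_l\le\theta_l$.

The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that an empirical distribution function of $M$ samples has uniform error above $x$ with probability at most $2e^{-2Mx^2}$. Hence, with probability at least $1-\beta$,
$$\big|h_i(x)-\mathbb E_{e_i}(z_n-x)^+\big|\le1-\rho\qquad\text{for all }i\text{ and all }x\in[0,1].\tag{14}$$
Fix samples for which (14) holds. We may assume $n(1-\rho)\le1$, since otherwise every loss is at most $1/(1-\rho)<n$.

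**Reduction.** Consider any deterministic policy, and put $m_t=\theta_{l_t}(X_t)$. Then
$$v_{l_t}(X_t)-\rho(Pv_{l_{t+1}})(X_t)=h_{X_t}(m_t)+u_tm_t .$$
Summing this identity gives
$$J_\mu-v_L'\pi_0=\mathbb E\sum_t\rho^t\big[u_t(r-\theta_{l_t})'\pi_t-h_{X_t}(m_t)\big]\le D_\mu:=\sum_t\rho^t(\alpha_t-\bar h_t),$$
where $\alpha_t=\mathbb E\big((r-\theta_{l_t})'\pi_t\big)^+$ and $\bar h_t=\mathbb Eh_{X_t}(m_t)$. Equality holds for the output of Algorithm 1. It thus suffices to prove $|D_\mu|\le15nS^2$ for every deterministic policy $\mu$.

**Comparison across $n$ steps.** Let $\tilde\pi=T_n(e_{X_t},Y_{t+1:t+n})$. This is the law of $X_{t+n}$ given $X_t$ and $Y_{1:t+n}$. We have three facts:

- $\big|\alpha_{t+n}-\mathbb E\big((r-\theta_{l_{t+n}})'\tilde\pi\big)^+\big|\le2\delta_n$, by the definition of $\delta_n$.
- $\big|\bar h_t-\mathbb E(r'\tilde\pi-m_t)^+\big|\le1-\rho$, by (14).
- $\theta_{l_{t+n}}'\tilde\pi-m_t=\mathbb E[m_{t+n}-m_t\mid X_t,Y_{1:t+n}]$.

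Hence $|\alpha_{t+n}-\bar h_t|\le3(1-\rho)+\mathbb E|m_{t+n}-m_t|$. Since $\alpha_t\in[0,1]$, replacing $\alpha_t$ by $\alpha_{t+n}$ changes $D_\mu$ by at most $n$. Since $\rho^{-(n-1)}\le e$, it follows that
$$|D_\mu|\le n+3+e\,n\,\Xi,\qquad \Xi=\sum_t\rho^t\,\mathbb E|m_{t+1}-m_t|.\tag{15}$$

**The variation $\Xi$.** Put $x_t=\theta_{l_{t+1}}(X_t)\ge m_t$. Each level is left at most once, so $\sum_t(x_t-m_t)\le S$.

Define $H_l(j)=\sum_i(\theta_l(i)-\theta_l(j))^+\in[0,S-1]$. Let $k_t\le S-1$ be the number of states $i$ with $\theta_{l_{t+1}}(i)>x_t$. Keeping the terms of those states and of $i=X_t$ gives
$$H_{l_{t+1}}(X_{t+1})-H_{l_{t+1}}(X_t)\ge-k_t(m_{t+1}-x_t)+(x_t-m_{t+1})^+ .$$
The inequality $\rho P\theta_l\le\theta_l$ implies $\mathbb E[m_{t+1}-x_t\mid X_t,Y_{1:t}]\le1-\rho$. Therefore
$$\mathbb E|m_{t+1}-x_t|\le2\,\mathbb E\big[H_{l_{t+1}}(X_{t+1})-H_{l_{t+1}}(X_t)\big]+(2S-1)(1-\rho).$$
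Moreover,
$$H_{l_t}(X_t)-H_{l_{t+1}}(X_t)\le(S-1)(x_t-m_t),\qquad \sum_t\rho^t\big[H_{l_{t+1}}(X_{t+1})-H_{l_t}(X_t)\big]\le S-1 .$$
Combining these bounds,
$$\Xi\le S+2(S-1)+2S(S-1)+(2S-1)\le4S^2 .$$
Now (15) gives $|D_\mu|\le15nS^2$. The stated choice of $n$ under (O) follows from Proposition 2. $\blacksquare$

## Appendix D. Proof of Theorem 4

Fix $c_1$ as specified below, and then take $L_0$ large. Since $\gamma^{-2}\le L^{2/3}$, we may assume that $\gamma^2n\ge1$ and $M/8\ge L^{1/4}$.

**Size and observability.** Each round uses $10n+6\le16n$ states, and $2nM\le L$. The final countdown and the absorbing state use at most $L+1$ more. So $S\le10L$.

The matrix $B$ is block diagonal, because everything but the label is observed. Blocks without a label are 1-observable. The signal block is $\frac12$-observable, because of its singleton outputs. For the other blocks, $2\gamma\|x\|_1\le\|B'x\|_1+|\mathbf 1'x|\le2\|B'x\|_1$. Thus (O) holds.

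**Accounting.** Let $\tau$ be the absorption time, which has finite mean. Choose $\rho<1$ with $(1-\rho)L\,\mathbb E\tau\le1$. Discounting then lowers the revenue of any policy by at most 1, so we work with the undiscounted revenue $J$. For $U=L/2+\mathbb E\sum_{t<\tau}(z_t-\frac12)^+$, every policy satisfies
$$U-J=\mathbb E\sum_{t<\tau}\Big[(z_t-\tfrac12)^+-u_t(z_t-\tfrac12)\Big]+\tfrac12\mathbb E\,l_\tau.\tag{16}$$
All terms are nonnegative, and phases 1–3 contribute nothing.

Suppose that round $k$ ends with $q_k+d_k$ ads. If it is the last round, then the final slots and the leftover ads contribute at least $|d_k|/2$. Equality holds if ads are shown whenever possible in those slots.

**Good rounds.** In block $j$ of phase 4, call it *nominal* to stop if and only if $j$ is in the signal set. Writing $\pi(j)$ for the posterior probability of label $j$, we have in that block
$$z-\tfrac12=\tfrac12\pi(j)-\varepsilon(1-\pi(j)).$$
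Call a round *good* if every label in the signal set keeps posterior probability at least $4\varepsilon$ throughout phase 4. In a good round, nominal actions contribute nothing to (16), and each non-nominal action in phase 4 contributes at least $\varepsilon$. In any round, the nominal actions together contribute at most $2n\varepsilon$.

A round can be bad only under a pair signal. Given the label, the log-likelihood ratio of the two labels is then a random walk. Its steps have size at most $\ln(1+6\gamma/(1-2\gamma))\le12\gamma$, and its drift is at most $24\gamma^2$ in absolute value. It runs for $G+3n$ steps, where $G$ is independent of the steps.

By Doob's $L^2$ inequality, its expected maximal absolute value is at most
$$24\gamma^2\cdot1003n+24\gamma\sqrt{1003n}\le K\gamma^2n$$
for an absolute constant $K$. A bad round requires the walk to reach $\ln(M/8)\ge\frac14\ln L$ in absolute value. By Markov's inequality, a round is bad with probability at most $4Kc_1$. Choose $c_1$ so that this is at most $10^{-3}$.

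**A reference policy.** Consider the following policy.

- In phase 1, it spends the surplus from the previous round, which is at most $n$.
- In phase 2, it spends nothing.
- In phase 3, it spends $\min\{n,G\}$ ads after a singleton signal, and none after a pair.
- In phase 4, it acts nominally.
- In the final slots, it shows ads whenever possible.

Then $0\le d_k\le(n-G)^+$, and $\mathbb P(G<n)\le10^{-3}$. By (16),
$$U-J_{\rm ref}\le\tfrac12n\cdot10^{-3}+M\cdot2n\varepsilon\cdot10^{-3}=0.0025\,n.\tag{17}$$

**Linear threshold policies.** Fix a linear threshold policy and a round $k\le M/2$ that is reached. Condition on the history to the end of phase 1, and on $G$. Each of the six signal sets has probability $1/6$ and makes the belief uniform on that set.

In the signal slot, the policy takes the same action at two of the three singleton beliefs, say those of labels 1 and 2. A half-space and its complement are both convex, so it also takes that action after the signal $\{1,2\}$. Under all three signals it thus enters phase 3 at the same level $l$.

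During phase 3, the belief stays at one vertex under $\{1\}$ and at another under $\{2\}$. Under $\{1,2\}$ it stays on the segment between them. Let $j$ be the number of consecutive positive levels $l,l-1,\dots$ whose stopping half-spaces contain both vertices. Put $j^*=\min\{j,G\}$. Under the pair, the policy spends at least $j^*$ ads in phase 3. Under one of the two singletons, it spends exactly $j^*$.

Put $x=l-j^*-n-q_k$, and let $f_k$ be the number of non-nominal actions in phase 4. Then
$$d_k\ge x-f_k\ \text{ under that singleton},\qquad d_k\le x-n+f_k\ \text{ under the pair}.$$
If $x\ge n/2$, the singleton forces $|d_k|+f_k\ge n/2$. If $x<n/2$, the pair forces the same. Consequently
$$\mathbb E\big[(|d_k|+f_k)\,\mathbf 1\{\text{round }k\text{ is good}\}\ \big|\ \kappa\ge k\big]\ge\big(\tfrac16-10^{-3}\big)\tfrac n2 .$$

We have $\mathbb P(\kappa=k)=\varepsilon$ and $\mathbb P(\kappa\ge k)\ge1/2$. Whether round $k$ is the last is independent of the history up to its end. So round $k$, together with the ending that may follow it, contributes at least $\varepsilon/2$ times the last expectation to (16). Summing over $k\le M/2$ gives
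$$U-J\ge\big(\tfrac16-10^{-3}\big)\tfrac n8>0.0205\,n .$$
Subtracting (17) and restoring the discount, the loss is at least $0.018\,n-1$. For $L_0$ large, this is at least $c\gamma^{-2}\ln L$. $\blacksquare$
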